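# Optimal Sketches for Element-wise Functions of Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately an element-wise function $[f(A_{ij})]$ of a low-rank matrix $A=UV^\top$ can be sketched. Formally, the rows of $U$ and $V$ are sent to $\mathbb R^m$ by arbitrary random non-linear maps, and we ask for the smallest worst-case root-mean-square error. For every continuous $f$, we show that a linear-time polynomial tensor sketch with one extra coordinate comes within a factor $\sqrt5$ of this optimum. An analogous statement holds at each fixed rank. We then evaluate the optimum: $m$ coordinates buy the approximation of $f(\tanh s)$ with bandwidth $\frac2\pi\ln m$. For $\mathrm{sigmoid}(Rx)$ with $R>\pi$, the optimal error is $m^{-\frac2\pi\arctan(\pi/R)}$ up to logarithms. For ReLU it is $(0.220\ldots+o(1))/\ln m$. The same rates govern data-dependent entrywise approximation. Finally, we show that sketches allowed a small failure probability can be far smaller.

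## 1. Introduction

Let $A=UV^\top$, where $U,V\in\mathbb R^{n\times d}$ and $d\ll n$, and let $f$ be a scalar function. We consider factorizations

$$f^\odot(A):=[f(A_{ij})]\ \approx\ T_UT_V^\top,\qquad T_U,T_V\in\mathbb R^{n\times m},$$

computed row by row, and hence in time linear in $n$. Our question is how small the error can be for a given $f$ and $m$, and which algorithm attains it. Throughout, the rows have norm at most one. Larger norms are handled by replacing $f(x)$ with $f(Rx)$.

Such factorizations accelerate kernel methods, Sinkhorn iterations, attention and neural network layers. Most constructions target positive definite kernels (Rahimi & Recht, 2007; Kar & Karnick, 2012; Pham & Pagh, 2013; Ahle et al., 2020; Han et al., 2022). Han, Avron and Shin (2020) proposed Poly-TensorSketch for general $f$. It approximates $f$ by a polynomial, sketches the monomials, and balances the two errors by ridge regression. This optimizes an upper bound within one family of sketches. It leaves open what accuracy results, and whether a different kind of sketch would do much better.

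Partial answers are known. Small-coefficient polynomials from learning theory yield dimension $\varepsilon^{-O(R)}$ for the sigmoid and $2^{O(1/\varepsilon)}$ for ReLU at error $\varepsilon$ (Shalev-Shwartz et al., 2011; Goel et al., 2017). Budzinskiy (2024) bounds the entrywise approximate rank under a derivative condition that excludes both functions. Lower bounds from symmetrization and the nuclear norm go back to communication complexity (Razborov, 2003; Lee & Shraibman, 2009; Sherstov, 2011). Related arguments limit kernel methods (Daniely et al., 2014; Yehudai & Shamir, 2019; Kamath et al., 2020) and unbiased features for attention (arXiv:2612.18631). These results concern particular functions, or determine the dimension only up to a power. Sarlós et al. (2023) study the different question of the time needed to compete with the SVD. We know of no earlier sketch shown to be optimal for every $f$, nor of the sharp rates for the sigmoid and ReLU.

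Our approach consists of two reductions:

$$\text{best error of any sketch}\ \overset{\text{(a)}}{\approx}\ \inf_{p=\sum c_jx^j}\max\Big\{\|f-p\|_\infty,\ \frac1{\sqrt m}\sum_{j\ge1}|c_j|\Big\}\ \overset{\text{(b)}}{\approx}\ \text{error of } f(\tanh s)\text{ at bandwidth }\tfrac2\pi\ln m .$$

For (a), we average an arbitrary sketch into a polynomial, in the manner of Razborov. The bound becomes tight because the coefficients can be charged to the *error* of the sketch on nearly orthogonal pairs, rather than to its magnitude. For (b), we compare the coefficient sum with the maximum of $p$ on the unit disc, as is done in population recovery (Polyanskiy et al., 2017), and map the disc to a strip.

We apply these results to the functions named by Han et al. (2020): the exponential, the sigmoid and ReLU. We then turn to approximations that may inspect the whole input, and identify the Hölder functions for which even the SVD converges polynomially. Finally, we show that a small failure probability reduces the dimension to $\varepsilon^{-2-o(1)}$ for every analytic $f$.

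## 2. Preliminaries

We recall two sketches and two classical approximation theorems.

CountSketch (Charikar et al., 2002) is the random linear map $C$ into $\mathbb R^w$ that adds each coordinate, with a random sign, to a random bucket. The degree-two TensorSketch $S(a\otimes u)$ is the cyclic convolution of independent CountSketches of $a$ and $u$ (Pham & Pagh, 2013). The convolution takes $O(w\log w)$ time by FFT. We take all hash and sign functions to be fully random.

**Theorem 1 (Charikar et al., 2002; Avron et al., 2014).** *The estimators $\langle Cy,Cz\rangle$ and $\langle Sy,Sz\rangle$ of $\langle y,z\rangle$ are unbiased. Their variances are at most $2\|y\|^2\|z\|^2/w$ and $11\|y\|^2\|z\|^2/w$, respectively.*

A function $G$ has *bandwidth* $\sigma$ if it is entire of exponential type at most $\sigma$ and real on $\mathbb R$. It then satisfies

$$|G(s+iy)|\le e^{\sigma|y|}\sup_{\mathbb R}|G|. \tag{2.1}$$

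Let $E_\sigma(F)$ be the infimum of $\sup_{\mathbb R}|F-G|$ over such $G$. For bounded $F$ it is attained, by (2.1) and Montel's theorem.

**Theorem 2 (Akhiezer, 1956; Bernstein, 1938).**

*(i) If $F$ is real on $\mathbb R$ and holomorphic with $|F|\le M$ on $|\operatorname{Im}s|<b$, then $E_\sigma(F)\le3Me^{-b\sigma}$. If $F'$ is $L$-Lipschitz on $\mathbb R$, then $E_\sigma(F)=O(L/\sigma^2)$.*

*(ii) $E_\sigma(|s|)=\beta/\sigma$, where $\beta=0.28016\ldots$ is Bernstein's constant.*

## 3. Optimal Linear-time Sketching of Element-wise Matrix Functions

Let $f$ be continuous on $[-1,1]$, and let $\|\cdot\|_\infty$ be the maximum norm there. A *sketch of dimension $m$* on $X\subset\mathbb R^d$ is any jointly measurable random pair of maps $\phi,\psi:X\to\mathbb R^m$. Its estimate is $K(u,v)=\langle\phi(u),\psi(v)\rangle$, and its *error* is

$$\sup_{u,v\in X}\Big(\mathbf E\,|K(u,v)-f(\langle u,v\rangle)|^2\Big)^{1/2}.$$

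Applying $\phi,\psi$ to the rows of $U,V$ gives $T_U,T_V$. The error is at most $\varepsilon$ exactly when $\mathbf E\|f^\odot(UV^\top)-T_UT_V^\top\|_F^2\le\varepsilon^2n^2$ for all inputs with rows in $X$. A sketch may be biased, discontinuous and arbitrarily expensive.

Let $e_m(f)$ be the supremum over $d$ of the optimal error on the unit ball of $\mathbb R^d$. Let $e_{d,m}(f)$ be the optimal error on the sphere $\mathbb S^{d-1}$. Sections 3.1–3.3 treat $e_m$, and Section 3.4 treats $e_{d,m}$.

### 3.1 Pooled-TensorSketch Transform

For $p(x)=\sum_{j=0}^rc_jx^j$, write $\|p\|_1:=\sum_{j\ge1}|c_j|$. Algorithm 1 changes Poly-TensorSketch in two ways. It re-sketches after each multiplication, following Ahle et al. (2020), which removes the factor $3^j$ from the variance. It also pools all degrees into a single vector.

> **Algorithm 1: Pooled-TensorSketch**
>
> 1. **Input:** $U,V$, coefficients $c_0,\dots,c_r$, an integer $m$.
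> 2. Draw independent degree-two TensorSketches $S_1,\dots,S_r$ into $\mathbb R^{22rm}$ and a CountSketch $C$ into $\mathbb R^m$.
> 3. For each row $u$ of $U$ or $V$, set $y_0(u)=1$ and $y_j(u)=S_j(y_{j-1}(u)\otimes u)$ for $j=1,\dots,r$.
> 4. For each row $u$ of $U$, set $\phi(u)=\big(1,\ C\bigoplus_{j\ge1}\sqrt{|c_j|}\,y_j(u)\big)$.
> 5. For each row $v$ of $V$, set $\psi(v)=\big(c_0,\ C\bigoplus_{j\ge1}\operatorname{sgn}(c_j)\sqrt{|c_j|}\,y_j(v)\big)$.
> 6. **Output:** $T_U,T_V\in\mathbb R^{n\times(m+1)}$ with these rows.

The running time is $O(n(rd+r^2m\log(2rm)))$.

**Proposition 3.** *On the unit ball, Algorithm 1 satisfies $\mathbf EK(u,v)=p(\langle u,v\rangle)$ and $\operatorname{Var}K(u,v)\le4\|p\|_1^2/m$. Hence its squared error is at most $\|f-p\|_\infty^2+4\|p\|_1^2/m$.*

All proofs are deferred to the supplementary material.

### 3.2 Optimal Coefficient via Linear Programming

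Proposition 3 suggests an $\ell_1$ penalty in place of a ridge penalty.

**Definition 4.** *Let $\Lambda_m(f):=\inf_p\max\{\|f-p\|_\infty,\ \|p\|_1/\sqrt m\}$, where $p$ ranges over real polynomials.*

For each degree this is a linear program, with constraints indexed by $[-1,1]$. It does not involve the data. Our main theorem says that its value limits every sketch.

**Theorem 5.** *For every continuous $f$ and every $m\ge1$,*

$$\Lambda_m(f)\le e_m(f)\qquad\text{and}\qquad e_{m+1}(f)\le\sqrt5\,\Lambda_m(f).$$

*Algorithm 1 comes arbitrarily close to the second bound.*

Thus, whatever $f$ is, non-polynomial features can gain at most a factor $\sqrt5$ and one coordinate over Algorithm 1.

### 3.3 Evaluating the Optimum via Band-limited Approximation

The map $x=\tanh s$ sends $\mathbb R$ onto $(-1,1)$, and the strip $|\operatorname{Im}s|<\pi/4$ onto the unit disc. A wave of frequency $\sigma$ grows by $e^{\pi\sigma/4}$ across this strip. That growth equals $\sqrt m$ when $\sigma=\frac2\pi\ln m$.

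**Definition 6.** *Let $B_\sigma(f):=E_\sigma(f\circ\tanh)$ and $f_\rho(x):=f(\rho x)$.*

**Theorem 7.** *Let $f$ be continuous and $m\ge2$.*

*(i) For every $\sigma\ge0$,*

$$e_m(f)\ge \frac{B_\sigma(f)}{1+3\sqrt m\,e^{-\pi\sigma/4}}.$$

*(ii) For an integer $\sigma\ge1$ and $0<\rho<1$, put*

$$M=\frac5{\sqrt{1-\rho}}\sum_{j=0}^{\sigma-1}e^{\pi j/4}B_j(f).$$

*Some polynomial $p$ of degree at most $\lceil\ln m/(1-\rho)\rceil$ satisfies $\|p\|_1\le M$ and $\|f_\rho-p\|_\infty\le B_\sigma(f)+M/m$. Consequently,*

$$e_{m+1}(f_\rho)\le B_\sigma(f)+3M/\sqrt m.$$

The two parts meet at bandwidth $(\frac2\pi+o(1))\ln m$. Neither loses a constant in front of $B_\sigma$, which allows exact asymptotics in Section 4.

### 3.4 Exploiting Small Rank via Spherical Harmonics

When $d$ is small, some components are cheaper to store than to sketch. Let $N_j$ be the dimension of the space of degree-$j$ spherical harmonics on $\mathbb S^{d-1}$. Let $P_j$ be the corresponding Gegenbauer polynomial, normalized by $P_j(1)=1$.

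**Definition 8.** *Let*

$$\Lambda_{d,m}(f):=\inf_{p,J}\max\Big\{\|f-p\|_\infty,\ \frac1{\sqrt m}\sum_{j\notin J}|a_j|\Big\},$$

*where $p=\sum_ja_jP_j$ is a polynomial and $J$ is a set of degrees with $\sum_{j\in J}N_j\le m$.*

**Theorem 9.** *For every continuous $f$, every $d\ge2$ and every $m\ge1$,*

$$\Lambda_{d,2m}(f)\le2\,e_{d,m}(f)\qquad\text{and}\qquad e_{d,2m}(f)\le\sqrt5\,\Lambda_{d,m}(f).$$

*The sketch built from a polynomial of degree $r$ runs in time $O(nd^2r^2m)$.*

So, for unit rows, storing some degrees and sketching the rest is optimal up to absolute constants in the error and the dimension. This holds uniformly in $f$, $d$ and $m$.

## 4. Applications

### 4.1 Kernels and Activation Functions

Let $\mathrm{sigmoid}(x)=1/(1+e^{-x})$, $\mathrm{ReLU}(x)=\max(x,0)$ and $\alpha(R)=\frac2\pi\arctan\frac\pi R$.

**Theorem 10.** *For $m\ge2$, the optimal errors are as follows.*

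| $f(x)$ | $e_m(f)$ |
|---|---|
| $\exp(Rx)$, $R>0$ | $\Theta\big((e^R-1)/\sqrt m\big)$, with absolute constants |
| $\mathrm{sigmoid}(Rx)$, $0<R<\pi$ | $\Theta_R(m^{-1/2})$ |
| $\mathrm{sigmoid}(Rx)$, $R>\pi$ | between $c_R\,m^{-\alpha(R)}$ and $C_R\,m^{-\alpha(R)}\ln^{3/2}m$ |
| $\mathrm{ReLU}(x)$ | $(1+o(1))\,\pi\beta/(4\ln m)$ as $m\to\infty$ |

*In the last two cases, Algorithm 1 attains the upper bound with degree $O(\ln^2m)$, and hence in time $n(d+m)\operatorname{polylog}m$.*

The Monte Carlo rate for the sigmoid therefore ends at $R=\pi$. For large $R$, error $\varepsilon$ needs dimension about $\varepsilon^{-R/2}$. For ReLU it needs dimension $\exp((0.220\ldots+o(1))/\varepsilon)$.

### 4.2 Data-dependent Approximation

Han et al. (2020) fit their coefficients to the input, which the definition of $e_m$ does not allow. We now allow any matrix $\Gamma$ of rank at most $m$. For entrywise error the rates do not change, even when $d$ is barely larger than $\ln m$.

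**Theorem 11.** *Let $m\to\infty$ with $d/\ln m\to\infty$ and $(3m)^d\le n\le\exp(m^{o(1)})$. Then both $e_{d,m}(f)$ and*

$$\sup_{U,V\in\mathbb R^{n\times d}}\ \min_{\operatorname{rank}\Gamma\le m}\ \max_{i,j}\big|f^\odot(UV^\top)_{ij}-\Gamma_{ij}\big|$$

*equal $m^{-\alpha(R)+o(1)}$ for $\mathrm{sigmoid}(Rx)$ with $R>\pi$, and $(1+o(1))\pi\beta/(4\ln m)$ for ReLU.*

For Frobenius error the best $\Gamma$ is the truncated SVD. Write

$$s_m(f):=\sup_{n,d,U,V}\ \min_{\operatorname{rank}\Gamma\le m}\ \tfrac1n\|f^\odot(UV^\top)-\Gamma\|_F .$$

**Theorem 12.** *For Hölder continuous $f$, the following are equivalent.*

1. *$e_m(f)=O(m^{-a})$ for some $a>0$.*
2. *$s_m(f)=O(m^{-a})$ for some $a>0$.*
3. *$f\circ\tanh$ extends to a bounded holomorphic function on some strip $|\operatorname{Im}s|<b$.*

In particular, a single interior point of non-analyticity rules out a dimension-free polynomial rate for every low-rank method.

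### 4.3 Sketches with a Small Failure Probability

The lower bounds of Section 3 use the second moment, and this is necessary. The next construction first locates $\langle u,v\rangle$ coarsely and then applies a local polynomial. It borrows the idea of combining probabilistic and approximating polynomials from Alman et al. (2016).

**Theorem 13.** *Fix $f$ and $\eta\in(0,1)$. For every $d$ and $\varepsilon\in(0,\frac12)$, there is a sketch with $\Pr[|K(u,v)-f(\langle u,v\rangle)|>\varepsilon]\le\eta$ for all $u,v$ in the unit ball. Independently of $d$, its dimension is at most*

1. *$\varepsilon^{-2-o(1)}$, if $f$ is analytic in a neighborhood of $[-1,1]$;*
2. *$\exp\big(O(\varepsilon^{-1/2}\ln^{3/2}(1/\varepsilon))\big)$, if $f$ is Lipschitz.*

In this weaker sense, every analytic function has the Johnson–Lindenstrauss exponent $2$.

## 5. Conclusion

We showed that polynomial tensor sketches with $\ell_1$-balanced coefficients are minimax optimal, up to absolute constants, for every continuous element-wise function. Their accuracy is governed by approximation at bandwidth $\frac2\pi\ln m$. We did not determine the exact rate of $s_m(f)$, which may be better than that of $e_m(f)$. Whether the exponent $1/2$ in Theorem 13 can be improved is also open.

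---

# Supplementary Material

## A. Proofs

We identify a kernel on a probability space with its integral operator, so its Hilbert–Schmidt norm $\|\cdot\|_2$ is its $L^2$ norm. Suppose $K$ has rank at most $m$, and $\Pi$ projects onto the span of an orthonormal family $(\chi_i)$. Comparing the nuclear and Hilbert–Schmidt norms gives

$$\sum_i|\langle\chi_i,K\chi_i\rangle|\le\|\Pi K\Pi\|_*\le\sqrt m\,\|\Pi K\Pi\|_2. \tag{A.1}$$

The facts on spherical harmonics quoted below are in Atkinson & Han (2012, Chapter 2).

### A.1 Proof of Proposition 3

Put $w=22rm$, $x=\langle u,v\rangle$ and $Z_j=\langle y_j(u),y_j(v)\rangle$. Condition on $S_1,\dots,S_{j-1}$. By Theorem 1, $Z_j$ has mean $xZ_{j-1}$ and variance at most $\frac{11}w\|y_{j-1}(u)\|^2\|y_{j-1}(v)\|^2$.

Hence $\mathbf EZ_j=x^j$, and the case $u=v$ gives $\mathbf E\|y_j(u)\|^4\le(1+11/w)^j$. By Cauchy–Schwarz,

$$\operatorname{Var}Z_j\le\operatorname{Var}Z_{j-1}+\tfrac{11}w\big(1+\tfrac{11}w\big)^{j-1}.$$

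Since $(1+11/w)^r\le e^{1/(2m)}$, we obtain

$$\mathbf E\|y_j\|^4\le\sqrt e,\qquad\operatorname{Var}Z_j\le e^{1/(2m)}-1\le(\sqrt e-1)/m. \tag{A.2}$$

Given all the $S_j$, the estimate $K$ has mean $c_0+\sum_{j\ge1}c_jZ_j$. By Minkowski's inequality, the variance of this mean is at most $(\sqrt e-1)\|p\|_1^2/m$. The expected conditional variance is at most

$$\frac2m\,\mathbf E\Big[\sum_{j\ge1}|c_j|\|y_j(u)\|^2\sum_{j\ge1}|c_j|\|y_j(v)\|^2\Big]\le\frac{2\sqrt e}m\|p\|_1^2 .$$

The claim follows from $3\sqrt e-1<4$. ∎

### A.2 Proof of Theorem 5

The upper bound is immediate from Proposition 3.

For the lower bound, fix $\varepsilon>e_m(f)$ and any $d$. Restrict a sketch of error at most $\varepsilon$ to the cube $\{\pm d^{-1/2}\}^d$, with the uniform measure. Let $\chi_S(u)=\prod_{i\in S}\operatorname{sgn}u_i$. For $x\in[-1,1]$, let $D_x$ be the distribution on pairs with density

$$\prod_{i=1}^d\big(1+x\operatorname{sgn}(u_iv_i)\big)=\sum_{S\subseteq[d]}x^{|S|}\chi_S(u)\chi_S(v).$$

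Under $D_x$, the inner product $\langle u,v\rangle$ has mean $x$ and variance at most $1/d$. By uniform continuity,

$$\eta_d:=\sup_x\|f(\langle u,v\rangle)-f(x)\|_{L^2(D_x)}\to0\quad\text{as }d\to\infty.$$

Define the polynomial

$$p(x):=\mathbf E\int K\,dD_x=\sum_Sx^{|S|}\,\mathbf E\langle\chi_S,K\chi_S\rangle .$$

The error guarantee gives $\|f-p\|_\infty\le\varepsilon+\eta_d$.

Let $\Pi$ project onto the span of the $\chi_S$ with $S\ne\emptyset$. It annihilates constants, so $\Pi K\Pi=\Pi(K-f(0))\Pi$. By (A.1),

$$\|p\|_1\le\sqrt m\ \mathbf E\|K-f(0)\|_{L^2(D_0)}\le\sqrt m\,(\varepsilon+\eta_d).$$

Thus $\Lambda_m(f)\le\varepsilon+\eta_d$. Let $d\to\infty$ and $\varepsilon\downarrow e_m(f)$. ∎

### A.3 Proof of Theorem 7

(i) Let $\varepsilon>e_m(f)$. Theorem 5 gives $p$ with $\|f-p\|_\infty\le\varepsilon$ and $\|p\|_1\le\sqrt m\,\varepsilon$. On $|\operatorname{Im}s|<\pi/4$ we have $|p(\tanh s)-p(0)|\le\|p\|_1$. Theorem 2(i) then yields $B_\sigma(f)\le\varepsilon+3\sqrt m\,\varepsilon e^{-\pi\sigma/4}$.

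(ii) Let $G_j$ attain $B_j(f)$. By (2.1), $G_0$ is constant. The difference $G_{j+1}-G_j$ has bandwidth $j+1$ and is bounded by $2B_j(f)$ on $\mathbb R$. Using (2.1) and $2e^{\pi/4}<5$, we get

$$|G_\sigma-G_0|\le M\sqrt{1-\rho}\quad\text{on }|\operatorname{Im}s|<\pi/4.$$

Expand $G_\sigma(\operatorname{artanh}z)=\sum_jg_jz^j$ on the unit disc. The $g_j$ are real, and Parseval's identity gives $\sum_{j\ge1}g_j^2\le M^2(1-\rho)$. By Cauchy–Schwarz,

$$\sum_{j>k}|g_j|\rho^j\le M\rho^k\qquad(k\ge0).$$

Take $p(x)=\sum_{j\le r}g_j\rho^jx^j$ with $r=\lceil\ln m/(1-\rho)\rceil$. The case $k=0$ bounds $\|p\|_1$. The case $k=r$ bounds the truncation error by $M/m$. Proposition 3 gives the last assertion. ∎

### A.4 Proof of Theorem 9

**Lower bound.** Fix $\varepsilon>e_{d,m}(f)$ and a sketch $K$ of error at most $\varepsilon$. Let $\mathcal F$ be the operator with kernel $f(\langle u,v\rangle)$ on $L^2(\mathbb S^{d-1})$. By the Funk–Hecke formula, $\mathcal F=\sum_j\lambda_j\Pi_j$, where $\Pi_j$ projects onto the harmonics of degree $j$.

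We have $\mathbf E\|K-\mathcal F\|_2^2\le\varepsilon^2$. By the Eckart–Young theorem, the squared singular values of $\mathcal F$ beyond the $m$-th sum to at most $\varepsilon^2$. Put

$$J=\{j:|\lambda_j|>\varepsilon/\sqrt m\},\qquad\Pi=\sum_{j\notin J}\Pi_j.$$

Fewer than $m$ of those trailing singular values exceed $\varepsilon/\sqrt m$, so $\sum_{j\in J}N_j<2m$. Also $\|\Pi\mathcal F\Pi\|_2^2\le m\cdot\varepsilon^2/m+\varepsilon^2=2\varepsilon^2$. For $a_j:=\mathbf E\operatorname{tr}(\Pi_jK)$, inequality (A.1) now gives

$$\sum_{j\notin J}|a_j|\le(1+\sqrt2)\sqrt m\,\varepsilon. \tag{A.3}$$

Almost surely $K\in L^2$. Shorten $K=\sum_i\phi_i\otimes\psi_i$ until both families are linearly independent modulo null functions. This alters $K$ only where $u$ or $v$ lies in a null set. Each remaining factor is a linear combination of square-integrable sections of $K$, so it lies in $L^2$.

Averaging over $\{v:\langle u,v\rangle=x\}$ is the operator $\sum_jP_j(x)\Pi_j$. Hence the mean of $K$ over uniform pairs with inner product $x$ is $\sum_jP_j(x)\operatorname{tr}(\Pi_jK)$. Taking expectations, we find that $g:=\sum_ja_jP_j$ satisfies

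$$\|f-g\|_\infty\le\varepsilon. \tag{A.4}$$

Since $|P_j|\le1$, the series converges uniformly. Truncating it and using $(1+\sqrt2)/\sqrt2<2$ gives $\Lambda_{d,2m}(f)\le2\varepsilon$.

**Upper bound.** Write unit vectors in $\mathbb R^k$, $k\ge3$, as $u=(t,\sqrt{1-t^2}\,u')$ and $v=(t',\sqrt{1-t'^2}\,v')$. Gegenbauer's addition formula states that

$$P^{(k)}_j(\langle u,v\rangle)=\sum_{l\le j}Q^{(k)}_{jl}(t)\,Q^{(k)}_{jl}(t')\,P^{(k-1)}_l(\langle u',v'\rangle),$$

where the $Q^{(k)}_{jl}$ are normalized associated Legendre functions. The case $u=v$ shows that $\sum_lQ^{(k)}_{jl}(t)^2=1$.

On the circle, the vector $y_j^{(2)}=(\cos j\theta,\sin j\theta)$ represents $P^{(2)}_j$ exactly. With independent CountSketches $C_k$ into $\mathbb R^{w}$, $w=4dm$, define

$$y_j^{(k)}(u)=C_k\bigoplus_{l\le j}Q^{(k)}_{jl}(t)\,y_l^{(k-1)}(u').$$

Then $\langle y_j^{(k)}(u),y_j^{(k)}(v)\rangle$ is unbiased for $P_j^{(k)}(\langle u,v\rangle)$.

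By Theorem 1 and Jensen's inequality, each level multiplies the largest fourth moment $\mathbf E\|y_j\|^4$ by at most $1+2/w$. Since $\sum_l|Q^{(k)}_{jl}(t)Q^{(k)}_{jl}(t')|\le1$, each level raises the largest variance by at most $2/w$ times the previous fourth moment. As $(1+2/w)^d\le e^{1/(2m)}$, the vectors $y_j^{(d)}$ satisfy (A.2).

Pool the degrees $j\notin J$ into $m$ coordinates as in Algorithm 1. By the argument of A.1, the variance is at most $4(\sum_{j\notin J}|a_j|)^2/m$. Represent the degrees in $J$ exactly by at most $m$ spherical harmonics, each a product of $d-1$ of the above factors. There are fewer than $d$ levels, each costing $O(r^2w)$ per row. ∎

### A.5 Proof of Theorem 10

**Exponential, and sigmoid with $R<\pi$.** Every $p$ satisfies $|p(1)-p(0)|\le\|p\|_1$. Hence, by Theorem 5,

$$e_m(f)\ge|f(1)-f(0)|/(\sqrt m+2).$$

In both cases the Taylor series converges absolutely at $1$. Proposition 3, applied to its partial sums, gives the upper bounds.

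**Sigmoid with $R>\pi$.** Let $F=f\circ\tanh$ and $\theta=\arctan(\pi/R)<\pi/4$. Fix $b$ with $\theta<b<\arctan(3\pi/R)$. On $|\operatorname{Im}s|\le b$, the function $F$ has simple poles at $\pm i\theta$ and is bounded away from these two points.

Put $k(s)=e^{i\sigma s}\big((e^{is}-1)/s\big)^2$, whose $L^1(\mathbb R)$ norm does not depend on $\sigma$. If $G$ is bounded on $\mathbb R$ and has bandwidth $\sigma$, then (2.1) gives $Gk=O(|s|^{-2})$ in the upper half-plane. So $\int_{\mathbb R}Gk=0$.

Moving the contour to $\operatorname{Im}s=b$ gives

$$\int_{\mathbb R}Fk=2\pi i\,k(i\theta)\operatorname{Res}_{i\theta}F+O(e^{-b\sigma}).$$

Therefore, for large $\sigma$,

$$B_\sigma(f)\ge c\,e^{-\theta\sigma}. \tag{A.5}$$

Theorem 7(i) with $\sigma=\frac2\pi\ln m$ gives $e_m(f)\ge c\,m^{-\alpha(R)}/4$ for large $m$. Small $m$ are covered by $e_m(f)>0$.

For the upper bound, note that $|F|\le C(j+1)$ on $|\operatorname{Im}s|\le\theta j/(j+1)$. Theorem 2(i) gives $B_j(f)\le C'(j+1)e^{-\theta j}$, with $C'$ locally uniform in $R$. Apply Theorem 7(ii) to $\mathrm{sigmoid}(Rx/\rho)$, with $\rho=1-1/\ln m$ and $\sigma=\lceil\frac2\pi\ln m\rceil$. Replacing $R$ by $R/\rho$ changes $\theta$ by only $O(1/\ln m)$. Hence

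$$B_\sigma=O(m^{-\alpha(R)}\ln m),\qquad M=O\big(m^{1/2-\alpha(R)}\ln^{3/2}m\big),$$

which proves the claim.

**ReLU.** The function $\max(\tanh s,0)-|s|/2$ has a Lipschitz derivative. By Theorem 2,

$$B_\sigma(f)=\frac\beta{2\sigma}+O(\sigma^{-2}). \tag{A.6}$$

For the lower bound, use Theorem 7(i) with $\sigma=\frac2\pi(\ln m+4\ln\ln m)$.

For the upper bound, use Theorem 7(ii) with $\rho=1-1/\ln m$ and $\sigma=\lfloor\frac2\pi(\ln m-5\ln\ln m)\rfloor$. Then $M/\sqrt m=O(\ln^{-2}m)$. Since $f=f_\rho/\rho$, the two bounds agree asymptotically. ∎

### A.6 Proof of Theorem 11

**Upper bounds.** Clearly $e_{d,m}\le e_m$.

For entrywise error, note that $p(\langle u,v\rangle)-c_0$ is the inner product of $\bigoplus_{j\ge1}\sqrt{|c_j|}\,u^{\otimes j}$ with its signed counterpart for $v$. Both vectors have squared norm at most $\|p\|_1$. The Johnson–Lindenstrauss lemma therefore gives a matrix of rank at most $m$ with entrywise error

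$$\|f-p\|_\infty+O\big(\|p\|_1\sqrt{\ln n/m}\big).$$

Use the polynomials of A.5. For ReLU, first decrease $\sigma$ by $\lceil\frac2\pi\ln\ln n\rceil=o(\ln m)$.

**Reduction to $e_{d,m}$.** The sphere has a $1/m$-net of size at most $(3m)^d$. Let the rows of $U=V$ contain it. Rounding to the net turns any rank-$m$ entrywise approximation into a sketch, at an extra error of $O(1/m)$. So it suffices to bound $\varepsilon:=e_{d,m}(f)+1/m$ from below.

**The coefficient sum.** Take $J$, $\lambda_j$, $a_j$ and $g$ from A.4, and put $S=\sum_j|a_j|$. The compression of $K-\mathcal F$ to the degrees in $J$ has rank below $2m$. So (A.1) gives $\sum_{j\in J}|a_j-N_j\lambda_j|\le\sqrt{2m}\,\varepsilon$. Together with (A.3),

$$S\le4\sqrt m\,\varepsilon+\sum_{j\in J}N_j|\lambda_j|.$$

For ReLU, the last sum is at most $\sqrt{2m}\,\|\mathcal F\|_2$, so $S=O(\sqrt m)$.

For the sigmoid, Rodrigues' formula expresses $\lambda_j$ as the integral of $f^{(j)}$ against a positive weight that does not depend on $f$. The kernel $\langle u,v\rangle^j$ is positive semidefinite with trace one, so its own value of $N_j\lambda_j$ is at most $1$. Comparing $f$ with $x^j$ and using Cauchy's estimate,

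$$N_j|\lambda_j|\le\|f^{(j)}\|_\infty/j!\le C^{j+1}.$$

Every $j\in J$ satisfies $\binom{j+d-2}j\le N_j<2m$. Since $d/\ln m\to\infty$, this forces $j=o(\ln m)$. Thus $S\le4\sqrt m\,\varepsilon+m^{o(1)}$.

**Passing to the disc.** Laplace's formula states that $P_j(x)=\mathbf E(x+i\tau\sqrt{1-x^2})^j$, where $\tau$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. Fix a small $\gamma>0$, put $\rho=1-2\gamma$, and define

$$h(z)=\sum_ja_j\,\mathbf E\Big[\big(z+i\tau\sqrt{1-z^2}\big)^j\,\mathbf 1_{|\tau|\le\gamma}\Big].$$

Odd powers of $\tau$ cancel, so each term is a real polynomial. For $|z|\le\rho$, the base has modulus at most $\rho+\sqrt2\gamma<1$. Hence $h$ is holomorphic there, with $|h|\le S$.

For real $x\in[-\rho,\rho]$, the base has modulus at most $1$ for every $\tau$. By concentration on the sphere, for large $m$,

$$|g(x)-h(x)|\le S\Pr[|\tau|>\gamma]\le2Se^{-(d-1)\gamma^2/2}\le S/m.$$

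Apply Theorem 2(i) to $h(\rho\tanh s)$ and use (A.4):

$$B_\sigma(f_\rho)\le\varepsilon+S/m+3Se^{-\pi\sigma/4}.$$

For ReLU, take $\sigma=\frac2\pi(\ln m+4\ln\ln m)$. Then (A.6) gives $\varepsilon\ge(\rho-o(1))\pi\beta/(4\ln m)$.

For the sigmoid, take $\sigma=\frac2\pi\ln m$, with $\gamma$ small enough that $\rho R>\pi$. Then (A.5) gives $c\,m^{-\alpha(\rho R)}\le17\varepsilon+m^{-1/2+o(1)}$, where $\alpha(\rho R)<1/2$.

In both cases, let $\gamma\to0$. ∎

### A.7 Proof of Theorem 12

**(1) ⇒ (2).** This holds because $s_m\le e_m$.

**(3) ⇒ (1).** By Theorem 2(i), $B_j(f)=O(e^{-bj})$. Use Theorem 7(ii) with $\rho=1-m^{-1/4}$ and $\sigma=\lceil\frac1\pi\ln m\rceil$. This gives $e_{m+1}(f_\rho)=O(m^{-b/\pi}+m^{-1/8})$. By Hölder continuity, $\|f-f_\rho\|_\infty$ is also polynomially small.

**(2) ⇒ (3).** Fix $x_0\in(-1,1)$ and let $h(x)=f(x_0+(1-|x_0|)x)$. For unit vectors $u,v$, the number $x_0+(1-|x_0|)\langle u,v\rangle$ is the inner product of the unit vectors

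$$\big(\sqrt{|x_0|},\ \sqrt{1-|x_0|}\,u\big)\quad\text{and}\quad\big(\operatorname{sgn}(x_0)\sqrt{|x_0|},\ \sqrt{1-|x_0|}\,v\big).$$

Partition the sphere into ever finer cells of equal measure. In the limit, we see that the kernel $h(\langle u,v\rangle)$ is within $L^2$ distance $s_m(f)$ of rank $m$. Let $\lambda_j$ be its eigenvalue on the harmonics of degree $j$.

For $k\ge1$, take $d=k+2$ and $m=2^{k-1}$. Every $j\ge k$ has $N_j\ge\binom{2k}k\ge2m$. So the best rank-$m$ approximation omits at least half of each such eigenspace, and

$$2s_m(f)^2\ge\sum_{j\ge k}N_j\lambda_j^2\ge\frac12\min_{\deg q<k}\int_{-1}^1|h-q|^2(1-x^2)^{(k-1)/2}\,dx .$$

Here we used that $\langle u,v\rangle$ has density at least $\frac12(1-x^2)^{(k-1)/2}$.

Choose $\delta$ with $\sqrt{1-\delta^2}=2^{-a}$. Then

$$\min_{\deg q<k}\int_{-\delta}^\delta|h-q|^2=O(2^{-ak}),$$

uniformly in $x_0$. The Legendre coefficients of $h$ on $[-\delta,\delta]$ thus decay geometrically, and its Legendre series converges boundedly on a fixed Bernstein ellipse.

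Hence, for some $\kappa>0$, the function $f$ extends holomorphically to every disc $|z-x_0|<\kappa(1-|x_0|)$, with a common bound. The extensions agree on overlaps by the identity theorem. For real $s$ and $|y|<\pi/2$,

$$|\tanh(s+iy)-\tanh s|\le2\tan|y|\,(1-|\tanh s|).$$

So these discs cover the image under $\tanh$ of a strip. ∎

### A.8 Proof of Theorem 13

Pad $u$ and $v$ in two different coordinates so that they become unit vectors with the same inner product $x$. Record their signs against $t$ independent Gaussian vectors (Charikar, 2002). The Hamming distance $H$ between the two bit strings is binomial with parameters $t$ and $\arccos(x)/\pi$.

For $0\le l\le t$, put

$$x_l=\cos(\pi l/t),\qquad\delta=\pi/\sqrt{\eta t},\qquad I_l=[x_l-\delta,x_l+\delta]\cap[-1,1].$$

Chebyshev's inequality gives $\Pr[x\notin I_H]\le\eta/4$.

Choose polynomials $p_l$ with $|f-p_l|\le\varepsilon/2$ on $I_l$. Let $K_l$ be the estimate of Algorithm 1 for $p_l$, drawn independently of the bits. By Proposition 3, dimension $m'=O(1+\max_l\|p_l\|_1^2/\varepsilon^2)$ ensures $\Pr[|K_l-p_l(x)|>\varepsilon/2]\le\eta/4$. Therefore

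$$K=\sum_{l=0}^t\mathbf 1[H=l]\,K_l$$

fails with probability at most $\eta/2$. If each indicator has rank at most $q$ as a function of the two bit strings, then $K$ is a sketch of dimension $(t+1)qm'$.

**Analytic $f$.** Let $f$ be bounded and holomorphic within distance $\kappa\le1$ of $[-1,1]$. Take $t$ to be a constant large enough that $\delta<\kappa/2$, and use $q=2^t$. Let $p_l$ be the Taylor polynomial at $x_l$ of degree

$$r=\frac{\ln(1/\varepsilon)}{\ln(\kappa/\delta)}+O(1).$$

Cauchy's estimates give the required accuracy and $\|p_l\|_1=O((2/\kappa)^r)$. For any $\gamma>0$, a large enough constant $t$ makes this $O(\varepsilon^{-\gamma})$. The dimension is then $O_\gamma(\varepsilon^{-2-2\gamma})$.

**Lipschitz $f$.** Take $t=\lceil1/\varepsilon\rceil$, so that each $I_l$ has length $\Theta(\sqrt\varepsilon)$. Jackson's theorem gives $p_l$ of degree $r=O(\varepsilon^{-1/2})$. Since $p_l=O(1)$ on $I_l$, Bernstein's growth inequality bounds it by $\varepsilon^{-O(r)}$ on the unit circle. Hence $\|p_l\|_1\le\varepsilon^{-O(r)}$.

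Alman & Williams (2015) show that every symmetric Boolean function of $t$ bits has a random real polynomial of degree $O(\sqrt{t\ln(1/\eta')})$ that equals it, at each input, with probability at least $1-\eta'$. Apply this to each $\mathbf 1[H=l]$, as a function of the $t$ disagreement bits, with $\eta'=\eta/(2t+2)$. This adds at most $\eta/2$ to the failure probability.

Each disagreement bit is affine in the corresponding bit of $u$. So the replacements have degree $O(\sqrt{t\ln t})$ in the bits of $u$, and rank $q\le(t+1)^{O(\sqrt{t\ln t})}$. Multiplying the bounds on $t+1$, $q$ and $m'$ proves the claim. ∎
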